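\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}

\title{Sharp Mesoscopic Rates of Convergence for Bulk Eigenvalue Counts of Unitary Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Cai and Taljan showed that the number of bulk-scaled eigenvalues of the $N\times N$ Gaussian Unitary Ensemble (GUE) in a subset of $[-s,s]$ is within $L^1$-Wasserstein distance $C\max\{s^{10},1\}/N$ of the corresponding count for the sine process. We improve this bound to $C(\sqrt s/N+s^3/N^2)$ for intervals and to $C(s/N+s^3/N^2)$ for Borel sets. Both orders are attained when $N$ is large and $1\le s\le N$. The square root comes from the parity of the count. Indeed, for the set $[-s,s]$ with $s$ fixed, $N$ times the distance converges to $\frac s2\rho_B(2s)$, where $\rho_B$ is Lenard's density matrix of impenetrable bosons. The results for intervals follow from an asymptotic formula for the distance, valid on every scale within a compact part of the bulk. The formula also holds for the Laguerre and Jacobi Unitary Ensembles with arbitrary nonnegative parameters, and for every one-cut regular analytic potential.
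\end{abstract}

\section{Introduction}

\subsection{Rates of Convergence on Growing Windows}

Near the center of its spectrum, the eigenvalues of a large GUE matrix resemble the sine point process once their mean spacing is normalized to $1$. A quantitative form of this statement has two parameters, the dimension $N$ and the size $s$ of the window in which the eigenvalues are observed. Cai and Taljan \cite[Theorem 2.1]{CT} proved such a rate of convergence (ROC) for the point counts: for $A\subset[-s,s]$,
\begin{equation}\label{CT}
W_N(A):=W_1\bigl(\cN^{Bulk}_{G_N}(A),\cN_{Sine}(A)\bigr)\le \frac{C\max\{s^{10},1\}}{N}.
\end{equation}
Here $W_1(X,Y)$ is the infimum of $\E|X-Y|$ over all couplings. They conjectured that the order $N^{-1}$ is optimal for fixed $s$, and left the true dependence on $s$ open.

That dependence decides which mesoscopic windows the ROC can reach. The bound \eqref{CT} tends to zero only for $s=o(N^{1/10})$. We will see that $W_N([-s,s])\to0$ exactly when $s=o(N^{2/3})$, and we will find its leading term both for fixed $s$ and for $1\ll s\ll N$.

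\subsection{Determinantal Point Processes}

A \textbf{determinantal point process} (DPP) on $\mathbb R$ with kernel $K$ has correlation functions $\det(K(x_i,x_j))$. Our kernels are real and symmetric. On a bounded Borel set $A$, each defines a trace class operator $\cK$ with eigenvalues $p_i\in[0,1]$. The number $\cN(A)$ of points in $A$ is then distributed as a sum of independent Bernoulli variables with means $p_i$ \cite[Theorem 7]{HKPV}. Writing $\zeta:=z-1$ throughout, we have
\[
\E z^{\cN(A)}=D_{\cK}(z):=\det(1+\zeta\cK)=\prod_i(1+\zeta p_i).
\]
The \textbf{sine point process} has kernel $K_{Sine}(t,t')=\sin\pi(t-t')/(\pi(t-t'))$.

Our results involve the first Fredholm minor of this kernel, evaluated at the two ends of an interval of length $L$:
\begin{equation}\label{minor}
\Delta_L(z):=\sum_{k\ge0}\frac{\zeta^k}{k!}\int_{[-L/2,L/2]^k}K_{Sine}\begin{pmatrix}L/2&t_1&\cdots&t_k\\-L/2&t_1&\cdots&t_k\end{pmatrix}dt,\qquad \rho_B(L):=\Delta_L(-1).
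\end{equation}
The integrand is the determinant whose rows and columns are indexed by the upper and lower lists. Lenard \cite{Len64,Len66} showed that $\rho_B$ is the \textbf{one-body density matrix of impenetrable bosons} on the line at unit density. It is continuous and positive, $\rho_B(0)=1$, and
\begin{equation}\label{VT}
\rho_B(L)=\frac{G(3/2)^4}{\sqrt{2\pi L}}\bigl(1+O(L^{-1})\bigr)\qquad(L\to\infty),
\end{equation}
where $G$ is the Barnes function and $G(3/2)^4\approx1.307$. Formula \eqref{VT} goes back to \cite{VT,JMMS}. In Section \ref{sec:parity} we check positivity and deduce \eqref{VT} from a theorem of Claeys and Krasovsky \cite{CK}.

\subsection{The GUE, LUE, JUE, and One-Cut Ensembles}\label{sec:ens}

The unitary ensemble with weight $w$ consists of $N$ points with joint density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_iw(\lambda_i)$. It is a DPP whose kernel projects onto $\psi_0,\dots,\psi_{N-1}$, where $\psi_j$ is $\sqrt w$ times the $j$th orthonormal polynomial. We always use a variable $x$ in which the bulk is $(-1,1)$. In this variable, $K_N$ and $\cN_N$ denote the kernel and the counting function, and $\varrho$ denotes the approximate eigenvalue density defined below.

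A \textbf{one-cut ensemble} has weight $e^{-NV(x)}$, where $V$ is a fixed real analytic function on $\mathbb R$ with $V(x)/\log(1+x^2)\to\infty$ as $|x|\to\infty$. We require $V$ to be one-cut regular: its equilibrium density is $\sqrt{1-x^2}$ times a positive analytic function on $[-1,1]$, and the Euler--Lagrange inequality is strict outside $[-1,1]$. We let $\varrho$ be $N$ times that density.

The \textbf{GUE} is the case $V=2x^2$, for which $\varrho=\frac{2N}\pi\sqrt{1-x^2}$. Its bulk-scaled counting function is
\[
\cN^{Bulk}_{G_N}(A):=\cN_N\Bigl(\frac{\pi}{2N}A\Bigr).
\]
For the weight $e^{-\lambda^2}$, this is the scaling by $\pi/\sqrt{2N}$ used in the proof of \eqref{CT} in \cite{CT}.

The \textbf{Laguerre} and \textbf{Jacobi Unitary Ensembles} (LUE and JUE) have weights $\lambda^ae^{-\lambda}$ on $(0,\infty)$ and $(1-\lambda)^a(1+\lambda)^b$ on $(-1,1)$. The parameters $a,b\ge0$ may depend on $N$ in any way. We put $\lambda=\lambda_0+rx$ and $\varrho(x)=\pi^{-1}\omega(x)\sqrt{1-x^2}$, with the following values, where $\nu=2N+a+b$.
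\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{cccc}
\hline
&$\lambda_0$&$r$&$\omega$\\\hline
LUE&$2N+a$&$2\sqrt{N(N+a)}$&$r^2/(2\lambda)$\\\hline
JUE&$(b^2-a^2)/\nu^2$&$4\nu^{-2}\sqrt{N(N+a)(N+b)(N+a+b)}$&$\nu r^2/(2(1-\lambda^2))$\\\hline
\end{tabular}
\end{center}

\subsection{Qualitative Statement of Results}

Take an interval $I$ in a fixed compact part of the bulk of one of these ensembles, and suppose that $L=\int_I\varrho$ is large. We compare $\cN_N(I)$ with the sine count on an interval of length $L-m$. Three effects contribute to the distance:
\begin{itemize}
\item the difference of the \emph{means} contributes $|m|$;
\item the difference of the \emph{variances} contributes $O(L^2/(N^2\sqrt{\log L}))$;
\item the difference of the \emph{parities} contributes $\sqrt L/N$ times a bounded factor that oscillates with the position of $I$.
\end{itemize}
We compute each contribution and the way in which they combine. For the GUE on $[-s,s]$ with $1\ll s\ll N$, the linear scaling in \eqref{CT} has $|m|\asymp s^3/N^2$, and parity dominates until $s\asymp N^{2/5}$. If the spectrum is instead unfolded, so that $m=0$, parity dominates until $L\asymp N^{2/3}(\log N)^{1/3}$.

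\subsection{Outline of Proof}

The proof of \eqref{CT} rests on the inequality $W_1\le\|\widetilde\cK-\cK\|_1$, where $\|\cdot\|_1$ is the trace norm. This inequality comes from E.~Meckes and M.~Meckes \cite{MM}; see \cite[Lemma 1.1]{CT}. It cannot give the sharp rate for intervals. The trace norm on $[-s,s]$ bounds $W_N(A)$ for every subset $A$, so Theorem \ref{thm:borel} shows that it is at least of order $s/N$ for $1\le s\le N$.

We start from an identity instead. For a Laurent series, set $\|\sum_kc_kz^k\|:=\sum_k|c_k|$. This norm is submultiplicative.

\begin{lemma}\label{lem:W}
Let $\cN$ and $\widetilde\cN$ be DPP counts with operators $\cK$ and $\widetilde\cK$, and let $T=(D_{\widetilde\cK}-D_\cK)/\zeta$. Then
\[
|T(-1)|\le d_{TV}(\cN,\widetilde\cN)\le W_1(\cN,\widetilde\cN)=\|T\|.
\]
\end{lemma}
\begin{proof}
The coefficient of $z^k$ in $T$ is $\mathbb P(\widetilde\cN>k)-\mathbb P(\cN>k)$, and $W_1$ is the $L^1$ distance between distribution functions. Next, $T(-1)=\mathbb P(\widetilde\cN\text{ odd})-\mathbb P(\cN\text{ odd})$. The middle inequality holds for all integer-valued variables.
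\end{proof}

We expand $T$ in powers of $\widetilde\cK-\cK$. The main part of this difference has rank two, and its contribution to $T$ turns out to be a multiple of $\Delta_L$. The coefficients of $\Delta_L$ alternate in sign, so $\|\Delta_L\|$ is exactly $\rho_B(L)$. In the other terms, each factor $\zeta$ gains a factor $(\log L)^{-1/2}$ in norm. Thus only their contributions to the mean and the variance need to be computed.

\section{Statement of Results}

\subsection{Exact Statements}

In the first two theorems, $c$, $C$ and $N_0$ are positive absolute constants.

\begin{theorem}\label{thm:int}
(GUE bulk, intervals) For all $N\ge1$, $s>0$ and every interval $A\subset[-s,s]$,
\begin{equation}\label{main}
W_N(A)\le C\Bigl(\frac{\sqrt s}{N}+\frac{s^3}{N^2}\Bigr).
\end{equation}
If $N\ge N_0$ and $1\le s\le N$, the reverse inequality holds for $A=[-s,s]$ with $c$ in place of $C$. Moreover, as $N\to\infty$:
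\begin{enumerate}
\item[(a)] for fixed $s>0$, we have $N\,W_N([-s,s])\to\frac s2\rho_B(2s)>0$;
\item[(b)] if $s\to\infty$ and $s/N\to0$, then
\[
W_N([-s,s])\sim\max\Bigl\{\frac{G(3/2)^4}{4\sqrt\pi}\,\frac{\sqrt s}{N},\ \frac{\pi^2}{12}\,\frac{s^3}{N^2}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

The square root does not extend to arbitrary sets.

\begin{theorem}\label{thm:borel}
(GUE bulk, Borel sets) Let $W_N^*(s)$ be the supremum of $W_N(A)$ over Borel sets $A\subset[-s,s]$. For all $N\ge1$ and $s>0$,
\[
W_N^*(s)\le C\Bigl(\frac sN+\frac{s^3}{N^2}\Bigr).
\]
If $N\ge N_0$ and $1\le s\le N$, the reverse inequality holds with $c$ in place of $C$. If $s\to\infty$ and $s^2/N\to0$, then $W_N^*(s)\sim s/(2\pi N)$.
\end{theorem}

To state the general formula, let $I=[x_1,x_2]\subset(-1,1)$ and let $x_0\in I$ split $\int_I\varrho$ into equal halves. Put $\tau(x,y):=\frac12(\artanh x-\artanh y)$, and define
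\[
L:=\int_I\varrho,\qquad \varepsilon:=\frac{K_N(x_0,x_0)}{\varrho(x_0)}-1,\qquad P:=|\varepsilon|\,L\,\rho_B(L),
\]
\[
\delta:=\frac1{2\pi^2}\log\frac{4(1-x_1^2)(1-x_2^2)\varrho(x_1)\varrho(x_2)\tanh^2\tau(x_1,x_2)}{L^2}.
\]
Proposition \ref{prop:kernel} will show that, on compact subsets of $(-1,1)$,
\begin{equation}\label{eps}
\varepsilon=-\frac{\cos2\pi U(x_0)}{2\pi(1-x_0^2)\varrho(x_0)}+O(N^{-2})
\end{equation}
for an antiderivative $U$ of $\varrho$. In particular $P=O(\sqrt L/N)$. For one-cut ensembles, $U(x)=\int_1^x\varrho$.

\begin{theorem}\label{thm:gen}
(Unfolded bulk) Consider any ensemble of Section \ref{sec:ens}, and fix a compact interval $J\subset(-1,1)$. The following hold for all $N\ge N_0$ and all intervals $I\subset J$.
\begin{enumerate}
\item[(a)] We have
\[
W_1\bigl(\cN_N(I),\cN_{Sine}([0,L])\bigr)=P+O\Bigl(\frac{L+L^2}{N^2}\Bigr),
\]
and the same formula holds for $d_{TV}$.
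\item[(b)] Suppose $L\ge L_0$. Let $\sigma=\pi^{-1}\sqrt{\log L}$ and let $X$ be a standard Gaussian variable. For every real $m<L$,
\[
W_1\bigl(\cN_N(I),\cN_{Sine}([0,L-m])\bigr)=\E\max\Bigl\{P,\ \Bigl|m+\frac{\delta X}{2\sigma}\Bigr|\Bigr\}+O\Bigl(\frac{P+|m|}{\sigma}+\frac{L^2}{N^2\sigma^2}\Bigr).
\]
\end{enumerate}
The numbers $N_0,L_0$ and the implied constants depend only on $J$ and, for one-cut ensembles, on $V$. They do not depend on $a$ or $b$.
\end{theorem}

\begin{corollary}\label{cor}
For the GUE, let $I$ be symmetric about $0$, with $L\to\infty$ and $L/N\to0$. Set $L_*=N^{2/3}(\log N)^{1/3}$. Then
\[
W_1\bigl(\cN_N(I),\cN_{Sine}([0,L])\bigr)\sim
\begin{cases}
\dfrac{G(3/2)^4}{4\sqrt{2\pi}}\,\dfrac{\sqrt L}{N}&\text{if }L/L_*\to0,\\[2.5ex]
\dfrac{\sqrt{2\pi}}{24}\,\dfrac{L^2}{N^2\sqrt{\log L}}&\text{if }L/L_*\to\infty.
\end{cases}
\]
\end{corollary}
\begin{proof}
Here $x_0=0$ and $U(0)=-N/2$, so \eqref{eps} gives
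\begin{equation}\label{epsG}
|\varepsilon|=\frac1{4N}+O(N^{-2}).
\end{equation}
For $I=[-x,x]$ we have $L=\frac{4Nx}\pi(1-x^2/6+O(x^4))$ and $\tanh\tau(x,-x)=x$. Therefore
\[
\delta=\frac1{\pi^2}\log\frac{(1-x^2)^{3/2}}{1-x^2/6+O(x^4)}\sim-\frac{4x^2}{3\pi^2}\sim-\frac{L^2}{12N^2}.
\]
The two expressions in the statement are thus asymptotic to $P$ and to $\E|\delta X/2\sigma|$. The second divided by the first is of order $L^{3/2}/(N\sqrt{\log L})$, which tends to $0$ and to $\infty$ in the respective cases. Apply Theorem \ref{thm:gen}(b) with $m=0$.
\end{proof}

\subsection{Comparison with Other Results}

The closest earlier result is \eqref{CT}, which follows the work of Meckes and Meckes \cite{MM} on the circular ensemble. The paper \cite{CT} also treats hard and soft edges, and Cai \cite{Cai} has since treated the left soft edge of the LUE. We consider only the bulk and do not improve those edge estimates.

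Much is known about the kernel itself. The oscillating density correction \eqref{eps} appears in \cite{GFF} for the GUE and LUE, and in \cite[Theorem 1.5]{KSSV} for convex analytic potentials. Pointwise approximations of the unfolded kernel on large windows are given by Schubert and Venker \cite{SV} and Lambert \cite{Lam}. Proposition \ref{prop:kernel} is a version of these asymptotics with a differentiable remainder. The density correction already shows that the order $N^{-1}$ in \eqref{CT} is attained for some sets. On an interval, however, it changes the mean by only $O(1/N)$, and on $[-s,s]$ its leading term vanishes when $2s$ is a fixed integer. Theorem \ref{thm:int}(a) confirms the optimality conjectured in \cite{CT} on every window $[-s,s]$.

For circular ensembles, the first correction to counting statistics on a fixed window has order $N^{-2}$; see \cite{BFM,FS}. Rotation invariance excludes the term responsible for $P$. On large windows, Forrester and Lebowitz \cite{FL} proved a local central limit theorem for DPP counts, and the number variance behind $\delta$ was computed in \cite{MMSV,Cha}. Approximating each count separately by a Gaussian leaves errors much larger than the distances in Corollary \ref{cor}. We apply the Gaussian approximation only after subtracting the two generating functions.

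To our knowledge, the identification of the leading coefficient with $\rho_B$, the rate $\sqrt s/N$, and the formula in Theorem \ref{thm:gen}(b) are new.

\section{Proofs}

We begin with three general estimates. The first two use smoothing by Bernoulli sums, a standard device in Poisson binomial approximation (see, for example, \cite{Roos}). Let
\[
\Gamma_{\mu,v}(z):=\sum_{k\in\mathbb Z}(2\pi v)^{-1/2}e^{-(k-\mu)^2/2v}z^k.
\]

\begin{lemma}\label{lem:bern}
Let $Q=\prod_i(1+\zeta p_i)$, where $p_i\in[0,1]$ and $\mu=\sum p_i<\infty$. Let $v=\sum p_i(1-p_i)$. Then
\[
\|\zeta Q\|\le C(1+v)^{-1/2},\qquad\|\zeta^2Q\|\le C(1+v)^{-1}.
\]
If $v\ge1$, then also $\|Q-\Gamma_{\mu,v}\|\le Cv^{-1/2}$ and $\|\zeta(Q-\Gamma_{\mu,v})\|\le Cv^{-1}$.
\end{lemma}
\begin{proof}
We may assume $v\ge4$. By \cite[Theorem 7.1]{CGS}, a finite sum of independent Bernoulli variables is within total variation distance $Cv^{-1/2}$ of the Gaussian with the same mean and variance, rounded to the nearest integer. Infinite sums follow by truncation. This gives the third bound, and hence the first, because $\|\zeta\Gamma_{\mu,v}\|\le Cv^{-1/2}$.

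Now split $Q=Q_1Q_2$ into factors with variances at least $v/3$, and let $\Gamma_1,\Gamma_2$ be their Gaussian approximations. The remaining bounds follow from
\[
\zeta^2Q=(\zeta Q_1)(\zeta Q_2),\qquad \zeta(Q-\Gamma_1\Gamma_2)=(Q_1-\Gamma_1)\,\zeta Q_2+\zeta\Gamma_1\,(Q_2-\Gamma_2).
\]
Indeed, by Poisson summation, each coefficient of $\Gamma_1\Gamma_2$ is $1+O(e^{-cv})$ times that of $\Gamma_{\mu,v}$.
\end{proof}

For large $L$, write $\sigma^2=\pi^{-2}\log L$ and $\Gamma=\Gamma_{L,\sigma^2}$. Differentiating the Gaussian in its parameters, we see that if $\mu=L+O(1)$ and $v=\sigma^2+O(1)$, then
\begin{equation}\label{gauss}
\|Q-\Gamma\|=O(\sigma^{-1}),\qquad\|\zeta(Q-\Gamma)\|=O(\sigma^{-2}).
\end{equation}
This applies to $\cN_{Sine}([0,L])$. Indeed, with $\widehat f(y)=\int f(t)e^{-2\pi ity}dt$, Plancherel's theorem gives
\begin{equation}\label{var}
\operatorname{Var}\cN_{Sine}(A)=\int\min\{|y|,1\}\,|\widehat{1_A}(y)|^2dy,
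\end{equation}
which equals $\sigma^2+O(1)$ for $A=[0,L]$.

\begin{lemma}\label{lem:exp}
Let $\cK$ and $\cK+\cR$ be self-adjoint trace class operators with spectra in $[0,1]$. Put $D=D_\cK$, $T=(D_{\cK+\cR}-D)/\zeta$ and $v=\tr(\cK-\cK^2)$. For a trace class operator $\cB$, define
\[
\Lambda(\cB):=\sum_i\cB_{ii}\prod_{j\ne i}(1+\zeta p_j),
\]
where matrix entries are taken in an orthonormal eigenbasis of $\cK$ with eigenvalues $p_i$. Then $\|\Lambda(\cB)\|\le\|\cB\|_1$, and
\begin{gather}
\|T-\Lambda(\cR)\|\le2\|\cR\|_1^2,\label{e1}\\
\bigl\|T-\Lambda(\cR)-\tfrac12\bigl((\tr\cR)^2-\tr\cR^2\bigr)\zeta D\bigr\|\le C\,\frac{\|\cR\|_1^2+\|\cR\|_1^3}{1+v},\label{e2}\\
\|\Lambda(\cB)-(\tr\cB-\zeta\tr\cK\cB)D\|\le C\,\frac{\|\cB\|_1}{1+v},\label{e3}\\
|\tr\cR|\le\|T\|\le|\tr\cR|+C\,\frac{\|\cR\|_1}{\sqrt{1+v}}.\label{e4}
\end{gather}
\end{lemma}
\begin{proof}
For a set $F$ of at most three indices, let $Q_F=\prod_{i\notin F}(1+\zeta p_i)$. It has norm $1$, which proves the first claim, and its variance is at least $v-3/4$. The identities
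\begin{equation}\label{Qi}
Q_{\{i\}}=D-p_i\zeta Q_{\{i\}}=D-p_i\zeta D+p_i^2\zeta^2Q_{\{i\}}
\end{equation}
and Lemma \ref{lem:bern} give \eqref{e3}.

Expansion of the determinant in principal minors of $\cR$ gives
\begin{equation}\label{der}
\frac{d^j}{dt^j}D_{\cK+t\cR}\Big|_{t=0}=\zeta^j\sum_{i_1,\dots,i_j\ \mathrm{distinct}}\det(\cR_{i_ki_l})_{k,l=1}^j\,Q_{\{i_1,\dots,i_j\}}.
\end{equation}
The absolute values of these minors sum to at most $j!\|\cR\|_1^j$. To see this, expand over permutations. A fixed point contributes at most $\sum_i|\cR_{ii}|\le\|\cR\|_1$, and a cycle of length $l\ge2$ contributes at most the $l$th power of the Hilbert--Schmidt norm.

Formula \eqref{der} also holds at each $t\in[0,1]$, in the eigenbasis of $\cK+t\cR$. By concavity, the corresponding variance satisfies $1+v_t\ge(1-t)(1+v)$. Taylor's formula with integral remainder, applied to each coefficient, now gives \eqref{e1}, since $\|\zeta\|=2$. Taken one order further, it gives \eqref{e2}. Here we use Lemma \ref{lem:bern} for the remainder and for the bound $\|\zeta(Q_{\{i,j\}}-D)\|\le C/(1+v)$.

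Finally, $T(1)=\tr\cR$ gives the lower bound in \eqref{e4}. By \eqref{Qi} and \eqref{der},
\[
\|\zeta^{-1}\partial_tD_{\cK+t\cR}\|\le|\tr\cR|+C\|\cR\|_1(1+v_t)^{-1/2}.
\]
Integrating over $t$ gives the upper bound.
\end{proof}

\begin{lemma}\label{lem:tr}
Let $I$ be a compact interval, $A\subset I$ a Borel set, and $h\in C^1(I^2)$. If $|e_1|=|e_2|=1$, the kernel $e_1(x)h(x,y)e_2(y)$ has trace norm on $L^2(A)$ at most $|A|(\|h\|_\infty+|I|\,\|\partial_xh\|_\infty)$.
\end{lemma}
\begin{proof}
Multiplication by $e_j$ is unitary. If $x_1=\min I$, then $h(x,y)=h(x_1,y)+\int_I1_{\{t<x\}}\partial_xh(t,y)\,dt$. This is a superposition of rank one kernels, and the trace norm of each is the product of the $L^2(A)$ norms of its factors.
\end{proof}

\subsection{The parity term}\label{sec:parity}

\begin{proposition}\label{prop:parity}
Let $\cK$ be the sine operator on $[-L/2,L/2]$, and let $\cB_\varphi$ have kernel $\cos(\pi(t+t')+\varphi)$. Then
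\[
\Lambda(\cB_\varphi)=L\cos\varphi\;\Delta_L.
\]
Moreover, $\rho_B(L)>0$ and $\Delta_L(-z)=\rho_B(L)B_L(z)$, where $B_L$ is a locally uniform limit on $\mathbb C$ of generating functions of finite Bernoulli sums. In particular, $\|\Delta_L\|=\rho_B(L)$.
\end{proposition}
\begin{proof}
Put $s=L/2$. The eigenvalues $p_i$ of $\cK$ are positive and simple, and its normalized eigenfunctions $\phi_i$ are real, smooth, and even or odd \cite{SP}. The first Fredholm minor is the determinant times the resolvent kernel. Hence Mercer's theorem gives
\begin{equation}\label{spec}
\Delta_L(z)=\sum_ip_i\phi_i(s)\phi_i(-s)\prod_{j\ne i}(1+\zeta p_j).
\end{equation}
We use the dilation identity $(t\partial_t+t'\partial_{t'}+1)K_{Sine}=\cos\pi(t-t')$, familiar from the theory of the sine determinant \cite{TW93}. Integrating it against $\phi_i(t)\phi_i(t')$, we obtain
\[
\iint\phi_i(t)\phi_i(t')\cos\pi(t-t')\,dt\,dt'=p_i\int_{-s}^s(t\phi_i^2)'\,dt=Lp_i\phi_i(s)^2.
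\]
Replacing $t'$ by $-t'$ shows that $(\cB_0)_{ii}=Lp_i\phi_i(s)\phi_i(-s)$. The kernel $\sin\pi(t+t')$ has zero diagonal matrix entries by parity. This proves the first assertion.

To find the signs of the coefficients, we follow Lenard and pass to a circle. For an integer $n>L$, let $\Delta_{L,n}$ be \eqref{minor} with $K_{Sine}$ replaced by
\[
\frac{\sin\pi(t-t')}{n\sin(\pi(t-t')/n)}.
\]
By Hadamard's inequality, $\Delta_{L,n}\to\Delta_L$ locally uniformly on $\mathbb C$. The same inequality shows that $\rho_B$ is continuous. The new kernel is a rank $n$ projection on $L^2([-n/2,n/2])$. Up to a constant phase, its normalized Slater determinant is
\[
\Psi(t_1,\dots,t_n)=(n!\,n^n)^{-1/2}\prod_{i<j}2\sin\frac{\pi(t_j-t_i)}n.
\]
Expanding the product below and integrating out the unrestricted variables gives
\[
\Delta_{L,n}(z)=n\int_{[-n/2,n/2]^{n-1}}\Psi(s,\mathbf t)\Psi(-s,\mathbf t)\prod_{j=1}^{n-1}\bigl(1+\zeta1_{\{|t_j|<s\}}\bigr)\,d\mathbf t.
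\]
The factor $\sin\frac{\pi(t_j-s)}n\sin\frac{\pi(t_j+s)}n$ is negative exactly when $|t_j|<s$. Replacing $z$ by $-z$ therefore removes all signs. With $\vartheta=\pi L/n$, Heine's formula gives
\begin{equation}\label{toep}
\Delta_{L,n}(-z)=\frac1n\det\mathsf T_{n-1}(f_z),\qquad f_z(e^{i\theta})=|e^{i\theta}-e^{i\vartheta}|\,|e^{i\theta}-e^{-i\vartheta}|\,z^{1_{\{|\theta|<\vartheta\}}},
\end{equation}
where $|\theta|\le\pi$ and $\mathsf T_{n-1}$ denotes the Toeplitz matrix of order $n-1$.

This matrix has the form $M_0+zM_1$ with $M_0,M_1$ positive definite. Its determinant is thus a positive multiple of the generating function of a Bernoulli sum. Letting $n\to\infty$, we find that $\Delta_L(-z)$ has nonnegative coefficients, whose sum is $\rho_B(L)$.

It remains to show that $\Delta_L\not\equiv0$. Since $\sum_ip_i\phi_i(s)^2=1$, some $\phi_i(s)$ is nonzero. At $\zeta=-1/p_i$, exactly one term of \eqref{spec} is nonzero.
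\end{proof}

\begin{proposition}\label{prop:shape}
As $L\to\infty$, formula \eqref{VT} holds and $\|B_L-\Gamma\|=O(\sigma^{-1})$.
\end{proposition}
\begin{proof}
Fix $y\in\mathbb R$ and put $g(y)=2\log[G(\frac32+\frac{iy}{2\pi})G(\frac32-\frac{iy}{2\pi})]$. We use \cite[Theorem 1.11]{CK}, with their parameters $\alpha_1=\alpha_2=\frac12$, $\beta_1=-\beta_2=y/(2\pi i)$ and constant potential $y\vartheta/\pi$. It states that
\begin{multline*}
\log\det\mathsf T_{n-1}(f_{e^y})=y\Bigl(\frac{n\vartheta}\pi-\frac12\Bigr)+\Bigl(\frac{y^2}{2\pi^2}+\frac12\Bigr)\log(n-1)\\
+\Bigl(\frac{y^2}{2\pi^2}-\frac12\Bigr)\log(2\sin\vartheta)+g(y)+O_y\Bigl(\frac1{n\vartheta}\Bigr)
\end{multline*}
when $n\vartheta$ is large enough and $\vartheta$ is small enough, in terms of $y$. Letting $n\to\infty$ in \eqref{toep} and taking $y=0$ gives \eqref{VT}. For general fixed real $y$, the same limit gives
\begin{equation}\label{eL}
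e_L(y):=\log B_L(e^y)-y\bigl(L-\tfrac12\bigr)-\frac{y^2}{2\pi^2}\log(2\pi L)-g(y)+g(0)=O_y(L^{-1}).
\end{equation}

We need to differentiate \eqref{eL} at $0$, so we make it uniform in $y$. Let $\mu$ and $v$ be the mean and variance of the law generated by $B_L$. For $p\in[0,1]$, the function $\log(1-p+pe^y)-py$ is analytic and $O(p(1-p))$ on the complex disc $|y|\le2$. At $y=\pm1$ it is at least $cp(1-p)$. Summing over Bernoulli factors and passing to the limit, we see that $\log B_L(e^y)-\mu y$ is analytic and $O(v)$ in the disc, and is at least $cv$ at $y=\pm1$. Now \eqref{eL} at $y=\pm1$ gives $v=O(\log L)$ and $\mu=L+O(\log L)$. Hence $e_L=O(\log L)$ uniformly in $|y|<2$.

The closed sets
\[
\{y\in[-1,1]:|e_L(y)|\le j/L\text{ for all }L\ge j\},\qquad j=1,2,\dots,
\]
cover $[-1,1]$. By Baire's theorem, one of them contains a nondegenerate segment. Apply the two-constants theorem in the disc $|y|<2$ slit along this segment. It gives $e_L=O(L^{-c}\log L)$ uniformly on $|y|\le1$, for some $c>0$. Cauchy's estimates yield $\mu=L+O(1)$ and $v=\sigma^2+O(1)$. The claim follows by applying \eqref{gauss} to the Bernoulli sums that approximate $B_L$.
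\end{proof}

\subsection{The bulk kernel}

From now on, constants are as in Theorem \ref{thm:gen}, and we may assume $J\supset[-\frac12,\frac12]$. We first note that
\begin{equation}\label{reg}
\varrho/N\text{ and }N/\varrho\text{ are bounded in }C^k(J)\text{ for every }k.
\end{equation}
This is clear for one-cut ensembles. For the LUE and JUE, it suffices to check that $\omega(x)=\omega(0)/((1+k_1x)(1-k_2x))$ with $k_1,k_2\in[0,1]$ and $N\le\omega(0)\le2N$. For the LUE, this follows from $r\le\lambda_0$ and $\omega(0)=2N(N+a)/(2N+a)$. For the JUE, put $q_\pm=(a\pm b)/\nu$, so that $|q_-|\le q_+<1$. The claim then follows from
\[
(1-\lambda_0)^2-r^2=\frac{4a^2}{\nu^2},\qquad(1+\lambda_0)^2-r^2=\frac{4b^2}{\nu^2},\qquad\omega(0)=N(1+q_+)\frac{1-q_-^2}{1-q_+^2q_-^2}.
\]

\begin{proposition}\label{prop:kernel}
{\rm(Kernel decomposition)} For large $N$, there are an antiderivative $U$ of $\varrho$, a number $\kappa=1+O(N^{-2})$, and four functions with $\|\eta_{\pm\pm}\|_{C^1(J^2)}=O(N^{-1})$ such that, on $J^2$,
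\begin{equation}\label{dec}
\frac{K_N(x,y)}\kappa=\frac{\cosh\tau\,\sin\pi(U_x-U_y)-\sinh\tau\,\cos\pi(U_x+U_y)}{\pi(x-y)}+\sum_{\pm,\pm}\eta_{\pm\pm}(x,y)e^{i\pi(\pm U_x\pm U_y)}.
\end{equation}
Here $U_x=U(x)$ and $\tau=\tau(x,y)$. For one-cut ensembles, $\kappa=1$ and $U(x)=\int_1^x\varrho$.
\end{proposition}
\begin{proof}
\emph{One-cut ensembles.} The steepest descent analysis of \cite{DKMVZ}, presented for this case in \cite[Section 6.4]{Kui}, gives the exact formula
\[
K_N(x,y)=\frac1{2\pi i(x-y)}\begin{pmatrix}-e^{i\pi U_y}&e^{-i\pi U_y}\end{pmatrix}M_+(y)^{-1}R(y)^{-1}R(x)M_+(x)\begin{pmatrix}e^{-i\pi U_x}\\e^{i\pi U_x}\end{pmatrix}.
\]
The matrix $R$ is analytic and equal to $\mathrm{Id}+O(N^{-1})$ in a fixed complex neighborhood of $J$. The boundary value $M_+$ of the outer parametrix is analytic on $(-1,1)$, does not depend on $N$, and satisfies
\[
M_+(y)^{-1}M_+(x)=\begin{pmatrix}\cosh\tau&i\sinh\tau\\-i\sinh\tau&\cosh\tau\end{pmatrix}.
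\]
Replacing $R$ by $\mathrm{Id}$ produces the first term of \eqref{dec}. The rest has the stated form, because $(R(y)^{-1}R(x)-\mathrm{Id})/(x-y)$ is $O(N^{-1})$ in $C^1(J^2)$ by Cauchy's estimates.

\emph{LUE and JUE.} Take the $\psi_j$ with positive leading coefficients, normalized in $L^2(dx)$. Let $\Phi_1=\psi_N$. Let $\Phi_2=\psi_{N-1}$ for the LUE and $\Phi_2=\sqrt{(\nu+1)/(\nu-1)}\,\psi_{N-1}$ for the JUE. The classical differentiation formulas (see \cite[Section 18.9]{DLMF} and \cite{TW94}) become
\[
\Phi_1'=\omega(-x\Phi_1+\Phi_2),\qquad\Phi_2'=\omega(-\Phi_1+x\Phi_2).
\]
The Christoffel--Darboux formula reads
\begin{equation}\label{CD}
K_N(x,y)=\frac{\det(Y(y),Y(x))}{\pi(x-y)},\qquad Y=\sqrt{\frac{\pi k}2}\begin{pmatrix}\Phi_1+\Phi_2\\\Phi_1-\Phi_2\end{pmatrix},
\end{equation}
where $k=\frac12$ for the LUE and $k=\nu/(2\nu+2)$ for the JUE. In particular, $\|Y\|_{L^2(\mathbb R)}\le C$.

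Set $\xi=((1+x)/(1-x))^{1/4}$ and $q=1/(2(1-x^2))$. Then $Z=Y_1/\xi+i\xi Y_2$ solves $Z'=i\pi\varrho Z-q\overline Z$. We treat this equation by the WKB method. We claim that the system
\begin{equation}\label{fg}
f'=-qg,\qquad g'=-2\pi i\varrho g-qf
\end{equation}
has a solution with $(f,g)=(1,0)+O(N^{-1})$ in $C^2(J)$. Define $f_0=1$, $g_0=0$, and
\[
g_{j+1}=-\frac{g_j'+qf_j}{2\pi i\varrho},\qquad f_{j+1}(x)=-\int_0^xqg_{j+1}.
\]
By \eqref{reg}, $f_j$ and $g_j$ are $O(N^{-j})$ together with all their derivatives. Their sums over $j\le3$ solve \eqref{fg} up to the residual $g_3'+qf_3$. The large coefficient in \eqref{fg} is purely imaginary, so by Gronwall's inequality the exact solution with the same value at $0$ differs from these sums by $O(N^{-3})$. By the equation, the first and second derivatives of the difference are $O(N^{-2})$ and $O(N^{-1})$. This proves the claim. The quantity $|f|^2-|g|^2$ is constant, and we rescale by $1+O(N^{-1})$ to make it $1$.

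For any $c_0\in\mathbb C$, the function $c_0fe^{i\pi U}+\overline{c_0ge^{i\pi U}}$ solves the equation for $Z$, and these functions realize all initial values. Thus $Z$ is one of them. Choose the additive constant in $U$ so that $c_0=\sqrt\kappa\,e^{i\pi/4}$ with $\kappa>0$. On $J$ we then have
\begin{equation}\label{Y}
Y=\sqrt\kappa\begin{pmatrix}\xi&0\\0&\xi^{-1}\end{pmatrix}M\begin{pmatrix}\cos(\pi U+\pi/4)\\\sin(\pi U+\pi/4)\end{pmatrix},
\end{equation}
where $M$ is the real matrix of the map $u\mapsto fu+\overline{gu}$. It satisfies $\det M=1$ and $M=\mathrm{Id}+O(N^{-1})$ in $C^2(J)$.

Insert \eqref{Y} in \eqref{CD}. Since both matrices have determinant $1$ and $\xi(x)/\xi(y)=e^\tau$, they enter only through $M(y)^{-1}\operatorname{diag}(e^\tau,e^{-\tau})M(x)$. This differs from $\operatorname{diag}(e^\tau,e^{-\tau})$ by a matrix that is $O(N^{-1})$ in $C^2$ and vanishes for $x=y$. Dividing by $x-y$ gives \eqref{dec}.

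We determine $\kappa$ from the fact that the operator $\cK_N$ on $L^2(\mathbb R)$ is an orthogonal projection. Fix a real $\chi\in C_c^\infty(-\frac14,\frac14)$ of unit $L^2$ norm, and integrate \eqref{dec} against $\chi(y)$ for $x\in J$. After the substitution $u=(U_y-U_x)/N$, the sine term becomes
\[
\int\frac{\sin\pi Nu}{\pi u}\chi_x(u)\,du,
\]
where $\chi_x$ has bounded support, is bounded in $C^3$, and satisfies $\chi_x(0)=\chi(x)$. By Fourier inversion, this is $\chi(x)+O(N^{-2})$. The other terms are $O(N^{-2})$, after two integrations by parts for the cosine term and one for the $\eta$ terms. So $\cK_N\chi=\kappa(\chi+O(N^{-2}))$ on $J$.

For $x\notin J$, formulas \eqref{CD} and \eqref{Y} and two integrations by parts give $|\cK_N\chi(x)|\le C\sqrt\kappa N^{-2}|Y(x)|$. The identity $\langle\chi,\cK_N\chi\rangle=\|\cK_N\chi\|_{L^2}^2$ now reads
\[
\kappa(1+O(N^{-2}))=\kappa^2(1+O(N^{-2}))+O(\kappa N^{-4}).
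\]
Dividing by $\kappa$ completes the proof.
\end{proof}

Setting $x=y=x_0$ in \eqref{dec} proves \eqref{eps}.

\subsection{Unfolded bulk}

Define
\[
\gamma(x,y)=\frac{\sqrt{\varrho(x)\varrho(y)}}{\pi(U_x-U_y)},\qquad\alpha=\frac{\cosh\tau}{\pi(x-y)}-\gamma,\qquad\beta=\frac{\sinh\tau}{\pi(x-y)}.
\]
Let $\cS$ have kernel $\gamma\sin\pi(U_x-U_y)$. The change of variable $t=U(x)$ makes $\cS$ unitarily equivalent to the sine operator.

Both $\pi(x-y)\gamma$ and $\cosh\tau$ are smooth, symmetric, and equal to $1$ on the diagonal. Each is therefore $1$ plus $(x-y)^2$ times a smooth function. By \eqref{reg}, the functions $\alpha$, $\beta$, $\gamma\alpha$ and $\gamma-1/(\pi(x-y))$ are bounded in $C^1(J^2)$, and $\alpha(x,x)=0$. Since $K_N(x,x)=O(N)$ on $J$, Proposition \ref{prop:kernel} and Lemma \ref{lem:tr} show that, on any Borel set $A\subset J$,
\begin{equation}\label{R}
\cK_N-\cS=\bigl[\alpha\sin\pi(U_x-U_y)-\beta\cos\pi(U_x+U_y)\bigr]+\mathcal E,\qquad\|\mathcal E\|_1\le C|A|/N.
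\end{equation}
Here and below we identify operators with their kernels.

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Work on $L^2(I)$ and write $\ell=|I|\asymp L/N$. We apply Lemma \ref{lem:exp} with $\cK=\cS$ and $\cR=\cK_N-\cS$. Put
\[
\beta_0(x,y)=\frac{\sqrt{\varrho(x)\varrho(y)}}{2\pi(1-x_0^2)\varrho(x_0)},\qquad\beta_1=\beta-\beta_0.
\]
Then $\cR=\cR_0+\cR_1+\mathcal E$, where
\[
\cR_0=-\beta_0\cos\pi(U_x+U_y),\qquad\cR_1=\alpha\sin\pi(U_x-U_y)-\beta_1\cos\pi(U_x+U_y).
\]
Both $\alpha$ and $\beta_1$ vanish at $(x_0,x_0)$, so they are $O(\ell)$ on $I^2$. Lemma \ref{lem:tr} gives
\begin{equation}\label{sizes}
\|\cR\|_1=O(\ell),\qquad\|\cR_1\|_1=O(\ell^2),\qquad\|\mathcal E\|_1=O(\ell/N).
\end{equation}
In the variable $t=U(x)-U(x_0)\in[-L/2,L/2]$, the operator $\cR_0$ is $-\cB_{2\pi U(x_0)}/(2\pi(1-x_0^2)\varrho(x_0))$. Since $\rho_B$ is bounded, Proposition \ref{prop:parity} and \eqref{eps} yield
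\begin{equation}\label{R0}
\Lambda(\cR_0)=\varepsilon L\Delta_L+O(L/N^2).
\end{equation}
Errors in identities between series are always measured in $\|\cdot\|$. By \eqref{e1} and \eqref{sizes},
\[
T=\varepsilon L\Delta_L+O\bigl((L+L^2)/N^2\bigr).
\]
As $\|\Delta_L\|=\Delta_L(-1)=\rho_B(L)$, Lemma \ref{lem:W} proves (a) for both distances.

For (b), we compute the traces in \eqref{e2} and \eqref{e3}. One integration by parts gives
\[
\tr\cR_1=-\int_I\beta_1(x,x)\cos2\pi U_x\,dx=O(\ell/N),\qquad\tr\cR=O(1/N).
\]
Similarly, $\iint_{I^2}h\,e^{2\pi i(jU_x+kU_y)}=O(\ell/N)$ if $h$ is bounded in $C^1$ and the integers $j,k$ are not both zero. Expanding the trigonometric products, we get
\begin{align*}
\tr\cR^2&=\frac12\iint_{I^2}(\alpha^2+\beta^2)+O(\ell/N),\\
\tr\cS\cR_1&=\frac12\iint_{I^2}\gamma\alpha-\iint_{U(I)^2}K_{Sine}(t,t')h(t,t')\cos\pi(t+t')\,dt\,dt'+O(\ell/N),
\end{align*}
where now $h(U_x,U_y)=\beta_1(x,y)/\sqrt{\varrho(x)\varrho(y)}$. This function is $O(\ell/N)$, and its gradient is $O(N^{-2})$. Integrating by parts along the lines $t-t'=u$ bounds the last integral by
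\[
\frac{C\ell}N\int_{-L}^L\Bigl|\frac{\sin\pi u}{\pi u}\Bigr|\,du=O\Bigl(\frac{\ell\log L}N\Bigr).
\]
All these errors, as well as $\tr\cR_1$ and $(\tr\cR)^2$, are $O(\ell^2L^{-1}\log L)$, and hence $O(\ell^2/\sigma^2)$.

Up to such errors, the coefficient $-\tr\cS\cR_1-\frac12\tr\cR^2$ of $\zeta D$ is
\begin{equation}\label{dint}
-\frac14\iint_{I^2}\bigl((\gamma+\alpha)^2+\beta^2-\gamma^2\bigr)=-\frac1{4\pi^2}\iint_{I^2}\Bigl(\frac{\cosh2\tau}{(x-y)^2}-\frac{\varrho(x)\varrho(y)}{(U_x-U_y)^2}\Bigr)dx\,dy.
\end{equation}
The integrand on the right is $\partial_x\partial_yH$ for the smooth symmetric function
\[
H(x,y)=\log\frac{\tanh\tau(x,y)}{U_x-U_y},\qquad H(x,x)=-\log\bigl(2(1-x^2)\varrho(x)\bigr).
\]
Its integral is $H(x_1,x_1)+H(x_2,x_2)-2H(x_1,x_2)$, so \eqref{dint} equals $\delta/2$. The integrand is bounded, so also $\delta=O(\ell^2)$. Combining \eqref{e2}, \eqref{e3}, \eqref{sizes} and \eqref{R0}, we arrive at
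\begin{equation}\label{T}
T=\varepsilon L\Delta_L+\frac\delta2\,\zeta D+O(\ell^2/\sigma^2).
\end{equation}

Suppose first that $|m|\le1$, and let $D^{(m)}$ be the generating function of $\cN_{Sine}([0,L-m])$. By scaling, it is the determinant associated with the kernel $\sin(\pi(1-m/L)(t-t'))/(\pi(t-t'))$ on $[0,L]$. This kernel and $K_{Sine}$ are compressions of nested Fourier projections. Their difference is therefore semidefinite, with trace $-m$ and trace norm $|m|$. From \eqref{e2}, \eqref{e3} and $\|\zeta D\|=O(1/\sigma)$, we obtain
\[
(D-D^{(m)})/\zeta=mD+O(|m|/\sigma).
\]
Add this to \eqref{T}, and use \eqref{gauss} and Propositions \ref{prop:parity} and \ref{prop:shape}. Up to the error allowed in (b), the required distance is
\[
\Bigl\|\varepsilon L\rho_B(L)\,\Gamma(-z)+m\Gamma(z)+\frac\delta2\,\zeta\Gamma(z)\Bigr\|.
\]
Let $g_k$ be the coefficients of $\Gamma$ and let $y_k=(k-L)/\sigma$. The coefficients $g_{k-1}-g_k$ of $\zeta\Gamma$ equal $y_kg_k/\sigma$ up to a total error $O(\sigma^{-2})$. We may therefore replace the last norm by
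\[
\sum_kg_k\Bigl|(-1)^k\varepsilon L\rho_B(L)+m+\frac{\delta y_k}{2\sigma}\Bigr|.
\]
The sums over even and odd $k$ are Riemann sums of mesh $2/\sigma$ for functions of total variation $O(P+|m|+|\delta|/\sigma)$. Within the allowed error, they add up to
\[
\frac12\E\Bigl|m+\frac{\delta X}{2\sigma}+P\Bigr|+\frac12\E\Bigl|m+\frac{\delta X}{2\sigma}-P\Bigr|=\E\max\Bigl\{P,\Bigl|m+\frac{\delta X}{2\sigma}\Bigr|\Bigr\}.
\]

Finally, let $|m|>1$. Coupling the counts on nested intervals shows that, for every $m<L$,
\begin{equation}\label{nested}
W_1\bigl(\cN_{Sine}([0,L]),\cN_{Sine}([0,L-m])\bigr)=|m|.
\end{equation}
We have $P=O(\sqrt L/N)=O(L^{-1/2})$ and $\delta=O(1)$. Thus the distance for $m=0$ is $O(1/\sigma)$. By the triangle inequality, the distance in (b) is $|m|+O(1/\sigma)$. The expectation in (b) is also $|m|+O(1/\sigma)$, which finishes the proof.
\end{proof}

\subsection{GUE bulk}

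The distance $W_N(A)$ is at most the sum of the two means. For $s>N/2$ this is at most $N+2s\le Cs^3/N^2$, and for bounded $N$ it is at most $Cs\le C(\sqrt s+s^3)$. In proving the upper bounds, we may thus assume that $N$ is large and $s\le N/2$. Take $J=[-\pi/4,\pi/4]$, and write
\[
x=\frac{\pi t}{2N},\qquad u(t)=U(x)-U(0)=\int_0^t\sqrt{1-(\pi t'/2N)^2}\,dt'.
\]

\begin{proof}[Proof of Theorem \ref{thm:int}]
Apply Theorem \ref{thm:gen} to $I=\frac\pi{2N}A$. Then $L=\int_Au'\le2s$ and $m=L-|A|=O(s^3/N^2)$. By Theorem \ref{thm:gen}(a), \eqref{nested} and the stationarity of the sine process,
\begin{equation}\label{WP}
W_N(A)=P+O\bigl((s+s^3)/N^2\bigr).
\end{equation}
Since $P=O(\sqrt s/N)$, this proves \eqref{main}.

Now take $A=[-s,s]$. Equations \eqref{WP} and \eqref{epsG} and the continuity of $\rho_B$ give (a), locally uniformly in $s$. If $s\to\infty$ and $s/N\to0$, then
\[
P\sim\frac{G(3/2)^4}{4\sqrt\pi}\frac{\sqrt s}N,\qquad m\sim-\frac{\pi^2s^3}{12N^2},\qquad|\delta|+\frac{L^2}{N^2}=o(|m|).
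\]
So (b) follows from Theorem \ref{thm:gen}(b).

If the lower bound failed, there would be a sequence with $N\to\infty$ and $1\le s\le N$ along which $W_N([-s,s])=o(\sqrt s/N+s^3/N^2)$. By (a) and (b), no subsequence can have $s$ bounded or $s/N\to0$. We may thus assume $s/N\to\theta\in(0,1]$. By the semicircle law, the difference of the two means, divided by $N$, tends to
\[
2\theta-\int_{-\theta}^\theta\sqrt{(1-\pi^2y^2/4)_+}\,dy>0.
\]
Since $W_1$ dominates the difference of the means, this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:borel}]
Let $K^{Bulk}$ be the GUE kernel in the variable $t$, and let $A\subset[-s,s]$ with $s\le N/2$. We use \eqref{R}, the $C^1$ bound on $\gamma-1/(\pi(x-y))$, and Lemma \ref{lem:tr}. They show that, on $L^2(A)$, the kernel $K^{Bulk}$ is within $C|A|/N$ in trace norm of $\sin\pi(u(t)-u(t'))/(\pi(t-t'))$. With $h(t)=u(t)-t$, the difference between the latter kernel and $K_{Sine}$ is
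\[
\int_0^1\frac{h(t)-h(t')}{t-t'}\cos\pi\bigl(t+\theta h(t)-t'-\theta h(t')\bigr)\,d\theta.
\]
The divided difference is $O(s^2/N^2)$, and its $t$-derivative is $O(s/N^2)$. By Lemma \ref{lem:tr} again,
\[
\|\cK^{Bulk}-\cK_{Sine}\|_1\le C|A|\Bigl(\frac1N+\frac{s^2}{N^2}\Bigr).
\]
Together with \eqref{e4}, this proves the upper bound.

On the diagonal, \eqref{dec} gives
\begin{equation}\label{diag}
K^{Bulk}(t,t)-1=u'(t)-1-\frac{(-1)^N\cos2\pi u(t)}{4N(1-x^2)}+O(N^{-2}).
\end{equation}
For $1\le s\le N/2$ we have $\frac12\le u'\le1$ on $[-s,s]$. Hence the subset on which $(-1)^N\cos2\pi u\ge\frac12$ has measure at least $cs$. Integrating \eqref{diag} over it gives $W_N^*(s)\ge cs/N$ for large $N$. Theorem \ref{thm:int} supplies $W_N^*(s)\ge cs^3/N^2$ for $1\le s\le N$, and this term dominates when $s\ge N/2$. The lower bound follows.

For the last assertion, we need a lower bound on the variance. In \eqref{var}, the function $\min\{|y|,1\}$ is comparable to $1-e^{-|y|}$. The function $e^{-|y|}$ is the Fourier transform of a symmetric decreasing function. By the Riesz rearrangement inequality, intervals therefore minimize $\int(1-e^{-|y|})|\widehat{1_A}|^2$ among sets of given measure. It follows that $1+\operatorname{Var}\cN_{Sine}(A)\ge c\log(2+|A|)$. Now \eqref{e4} gives
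\[
W_N(A)=\Bigl|\int_A\bigl(K^{Bulk}(t,t)-1\bigr)dt\Bigr|+O\biggl(\frac{|A|}{\sqrt{\log(2+|A|)}}\Bigl(\frac1N+\frac{s^2}{N^2}\Bigr)\biggr).
\]
If $s\to\infty$ and $s^2/N\to0$, the error is $o(s/N)$ uniformly in $A$, and $u'-1=o(1/N)$ on $[-s,s]$. The main term is largest when $A$ is the set on which \eqref{diag} is positive, or the set on which it is negative. The positive and negative parts of the cosine both have average $1/\pi$. Either choice therefore gives $(1+o(1))\,s/(2\pi N)$.
\end{proof}

\end{document}
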